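# THE COMPETITIVE LEARNING VECTOR QUANTIZATION ALGORITHM WITH THERMAL NOISE IS NEARLY OPTIMAL IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

A small Gaussian noise is added to the competitive learning vector quantization (CLVQ) algorithm with constant gain, $n$ units and i.i.d. stimuli in $[0,1]^d$. We prove that this stochastic gradient procedure finds nearly optimal quantizers in polynomial time, for every stimulus distribution and every starting value. First, one explicit choice of the parameters brings the distortion within $o(n^{-2/d})$ of its global minimum in $n^{O(1)}$ steps, with an absolute exponent. The algorithm therefore attains Zador's constant and the optimal point density. Then, if the noise variance follows the current squared error, the distortion comes within a factor $1+\delta$ of the minimum for $(1-\delta)n$ points, up to any additive error $\eta$, in time polynomial in $n/\eta$. Finally, we show that the chain may need exponential time to mix, and that the $\delta n$ extra units are necessary.

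*AMS subject classifications.* Primary 60J20; secondary 62L20, 68W25, 94A29.

*Key words and phrases.* Vector quantization, on-line $k$-means, simulated annealing, Langevin algorithm, Fisher information.

**Introduction and main definitions.** Quantizing a distribution $\mu$ on $\mathbb R^d$ with $n$ prototypes means minimizing the distortion

$$E(x):=\int\ell(\omega,x)\,\mu(d\omega),\qquad \ell(\omega,x):=\tfrac12\min_{1\le i\le n}\|x_i-\omega\|^2. \tag{1}$$

We write $e_n$ for the minimum of $E$. The CLVQ algorithm is the stochastic gradient descent of this potential. It reads one stimulus at a time and pulls the nearest prototype toward it. Since $E$ has many local minima, the quantizer so obtained may be poor.

Bouton and Pagès [4] studied the multidimensional algorithm with constant gain. In their conclusion, they suggested that some procedure between CLVQ and simulated annealing should reach optimal quantizers when $d\ge2$. If time is unlimited, this is what annealing theory predicts. But the state space has dimension $nd$, and the waiting times supplied by that theory are at least exponential in the dimension. The real question is whether a noisy CLVQ gets close to the optimum in a time polynomial in $n$.

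This paper shows that it does. No assumption is made on $\mu$ beyond bounded support, so finite data sets, singular distributions and disconnected supports are all covered.

*Mathematical definition of the CLVQ algorithm with thermal noise.* Let $C:=[0,1]^d$, and let $(\omega^t)$ be i.i.d. stimuli with distribution $\mu$ on $C$. For $x\in C^n$, the *winner* of $\omega$ is the lowest index $i$ minimizing $\|x_i-\omega\|$. Let $C_i(x)$ be the set of stimuli won by unit $i$, and set

$$H_i(\omega,x):=(x_i-\omega)\mathbf 1_{C_i(x)}(\omega),\qquad h(x):=\int H(\omega,x)\,\mu(d\omega).$$

Let $\Pi:\mathbb R^{nd}\to C^n$ be the reflection at the faces of the cube, which replaces each coordinate by its distance to $2\mathbb Z$. Let $(\xi^t)$ be i.i.d. standard Gaussian vectors of $\mathbb R^{nd}$, independent of the stimuli. The algorithm is the homogeneous Markov chain

$$X^{t+1}=\Pi\Big(X^t-\varepsilon H(\omega^{t+1},X^t)+\sqrt{\tfrac{2\varepsilon}{\beta}\big(\alpha\,\ell(\omega^{t+1},X^t)+\eta\big)}\;\xi^{t+1}\Big). \tag{2}$$

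Here $\varepsilon\in(0,1)$ is the gain, $\beta$ is an inverse temperature, $\eta\in(0,1]$ is an accuracy level and $\alpha\in\{0,1\}$.

Without its last term, (2) is the algorithm of [4]. When $\alpha=0$ (*constant noise*), it is the usual stochastic gradient Langevin algorithm. When $\alpha=1$ (*error-driven noise*), a badly quantized stimulus shakes the units harder, so the system cools down as it improves. Temperatures that increase with the potential go back at least to Fang, Qian and Gong [7]. In both cases, the algorithm never evaluates $E$ and has no acceptance test or restart.

*Existing results.* Convergence theorems for the noiseless algorithm, such as those of [4], [16] and [18], concern the critical points of $E$. Random perturbations were proposed for quantizer design by Zeger, Vaisey and Gersho [19]. Gu, Guo and Zhang [11] recently studied state-dependent Langevin dynamics for a related energy with prescribed weights. For smooth potentials, global convergence of noisy gradient algorithms is due to Gelfand and Mitter [9]. The finite-time bounds of Raginsky, Rakhlin and Telgarsky [17] involve a spectral gap, which is in general exponentially small. To our knowledge, no gradient algorithm was known to approach the minimum of (1) in polynomial time for general $\mu$.

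For finite data, exact minimization is NP-hard in the plane [15], but combinatorial approximation schemes exist in fixed dimension. They search over simultaneous exchanges of several centers and evaluate each candidate on the whole data set. Bandyapadhyay and Varadarajan [2] obtained the ratio $1+\delta$ with a proportion $\delta$ of extra centers. Cohen-Addad, Klein and Mathieu [5] and Friggstad, Rezapour and Salavatipour [8] obtained it with no extra center. We do not improve their running times. Our point is that the on-line rule (2) reaches this accuracy by itself.

Our approach does not wait for equilibrium. A slowly mixing chain quickly reaches a distribution with small relative Fisher information. This was shown for smooth Langevin algorithms by Balasubramanian et al. [1]. Liu et al. [14] proposed to derive optimization guarantees from such "locally stationary" distributions. We prove that, for the potential (1), all of them are nearly optimal.

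The geometric input is the separator of Bhattiprolu and Har-Peled [3], iterated as in [2]. The analytic input is a path argument in the spirit of Holley and Stroock [12]. Three difficulties remain:

- An exchange of centers has to be carried out by diffusing units, so it must cross only low barriers.
- Its entropy cost must contain no factor $\log n$ if the exponent is to be absolute.
- The discontinuities of $h$ rule out the known discretization estimates.

Section 1 states the main results and reduces them to two propositions. Section 2 proves that densities with small Fisher information are nearly optimal. Section 3 proves that the chain produces such a density. Section 4 gives the exponential lower bound.

Throughout, $c$ denotes positive constants depending only on $d$, and $c_\delta$ denotes positive constants depending only on $(d,\delta)$. Their values may change from line to line. Formula (1) defines $E$ on tuples of any length and on finite sets. The tuple $x$ with its $i$th component deleted is written $x\setminus i$, and $[u]$ is the integral part of $u$.

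## 1. Nearly optimal quantization in polynomial time.

### 1.1. *The main results.*

For a starting value $x\in C^n$, set

$$\bar\nu_t:=\frac1t\sum_{k=1}^t\mathbb P_x(X^k\in\cdot),\qquad Q:=\frac\beta\eta,\qquad \Lambda:=1+\log^+\frac{n^{-2/d}}{\eta}.$$

Thus $\bar\nu_t$ is the distribution of the algorithm stopped at an independent uniform time in $\{1,\dots,t\}$. Our assumption on the parameters does not involve $\mu$:

$$(\mathcal H_A)\qquad n\ge A,\qquad \beta\ge An\Lambda,\qquad \varepsilon\le e^{-A\beta/n}Q^{-48},\qquad t\ge\varepsilon^{-2}.$$

**THEOREM 1** (Relative accuracy). *Let $\alpha=1$ and $\delta\in(0,1/2]$. There exists $A=A(d,\delta)$ such that, under $(\mathcal H_A)$, for every distribution $\mu$ on $C$ and every starting value,*

$$\int E\,d\bar\nu_t\le(1+\delta)\,e_{[(1-\delta)n]}+\delta\eta.$$

At the scale $n^{-2/d}$ of classical quantization theory, no extra unit is needed and constant noise works too.

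**THEOREM 2** (Accuracy at Zador's scale). *Let $\eta=n^{-2/d}$, so that $\Lambda=1$, and let $\delta\in(0,1/2]$. There exists $A=A(d,\delta)$ such that, under $(\mathcal H_A)$, for every distribution $\mu$ on $C$ and every starting value:*

(a) *if $\alpha=1$, then $\int E\,d\bar\nu_t\le e_n+\delta n^{-2/d}$;*

(b) *if $\alpha=0$, then $\bar\nu_t\big(E>e_n+\delta n^{-2/d}\big)\le\delta$.*

We recall two results from [10], Theorems 6.2 and 7.5. Let $f$ be the density of the absolutely continuous part of $\mu$. Zador's theorem states that $n^{2/d}e_n\to z_d\|f\|_{d/(d+2)}$, where $z_d>0$ depends only on $d$. Moreover, if $\mu$ is absolutely continuous and a sequence of $n$-point sets has distortion $(1+o(1))e_n$, their empirical measures converge weakly to the distribution with density proportional to $f^{d/(d+2)}$.

**COROLLARY 1.** *Let $\alpha\in\{0,1\}$ and*

$$\eta=n^{-2/d},\qquad \beta=n\sqrt{\log n},\qquad \varepsilon=Q^{-50},\qquad t=[Q^{100}]+1.$$

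*Let $\hat X$ have distribution $\bar\nu_t$. As $n\to\infty$, $n^{2/d}(E(\hat X)-e_n)\to0$ in probability, uniformly in $\mu$ and in the starting value. In particular,*

$$n^{2/d}E(\hat X)\longrightarrow z_d\|f\|_{d/(d+2)}\qquad\text{in probability}.$$

*If $\mu$ is absolutely continuous, $\frac1n\sum_i\delta_{\hat X_i}$ converges weakly, in probability, to the distribution with density proportional to $f^{d/(d+2)}$.*

Indeed, for every $A$, these parameters satisfy $(\mathcal H_A)$ when $n$ is large, and $E\ge e_n$ everywhere. Taking instead $\beta=An\Lambda$ in Theorem 1 and using $e^\Lambda\le e/\eta$, we get the following.

**COROLLARY 2.** *For fixed $(d,\delta)$ and $n\ge A(d,\delta)$, the bound of Theorem 1 is reached in a number of steps polynomial in $n/\eta$, with parameters that do not depend on $\mu$.*

REMARKS. (a) The transition of (2) has a density bounded away from $0$. The chain is therefore Doeblin recurrent, with a unique invariant probability measure $\nu^\varepsilon$. Letting $t\to\infty$ shows that both theorems hold for $\nu^\varepsilon$. By the Markov property, they also hold on every time window of length $t$.

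(b) The noise cannot be omitted. Let $\mu$ be uniform on two small distant balls, and start with one unit in the first ball and all the others in the second. Whatever the gains, no unit of the noiseless algorithm leaves its ball. The distortion then stays bounded below as $n\to\infty$.

(c) The gain is constant in time but decreases with $n$. The exponents have not been optimized and are not meant as practical advice.

### 1.2. *Proof of Theorems 1 and 2.*

Set

$$V:=E+\eta,\qquad W:=\alpha E+\eta,\qquad U:=\begin{cases}\log V,&\alpha=1,\\ E/\eta,&\alpha=0.\end{cases}$$

By Fubini's theorem, for Lebesgue-almost every $x$, ties between units have $\mu$-measure $0$. Hence the Lipschitz function $U$ satisfies $\nabla U=h/W$ a.e. For a positive $\mathscr C^1$ probability density $p$ on $C^n$, the Fisher information relative to $e^{-\beta U}$ is

$$\mathcal I(p):=\int_{C^n}\|\nabla\log p+\beta\nabla U\|^2\,p\,dx.$$

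Fix $\delta\in(0,1/2]$ and $m:=[(1-\delta)n]$. When $\alpha=1$, the set of bad tuples is

$$\mathcal B:=\{x\in C^n\mid V(x)\ge(1+\delta/2)(e_m+\eta)\}.$$

When $\alpha=0$, we always take $\eta=n^{-2/d}$, and we add the requirement $\|h(x)\|^2\le\eta/n$ to the definition of $\mathcal B$.

**PROPOSITION 1.** *There exists $A_0=A_0(d,\delta)$ such that, if $n\ge A_0$ and $\beta\ge n$, every positive $\mathscr C^1$ density $p$ satisfies*

$$\int_{\mathcal B}p\,dx\le e^{A_0\Lambda}\big(e^{-\beta/n}+Q^2e^{A_0\beta/n}\,\mathcal I(p)\big).$$

**PROPOSITION 2.** *Let $\beta\ge n\ge2$, $t\ge\varepsilon^{-2}$ and $a:=\varepsilon^{1/8}$. There is a random pair $(X,Y)$ such that $X$ has distribution $W\bar\nu_t/\int W d\bar\nu_t$, $Y$ has a smooth positive density $p$ on $C^n$, and*

$$\mathcal I(p)\le cQ^4a,\qquad \mathbb E\|h(X)-h(Y)\|^2\le cQ^2a,\qquad \mathbb E|E(X)-E(Y)|\le cQa.$$

We also need an elementary bound. Handing over all the stimuli of unit $i$ to a unit $j\ne i$ gives

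$$E(x\setminus i)-E(x)\le\|h_i(x)\|\,\|x_i-x_j\|+\tfrac12\mu(C_i(x))\|x_i-x_j\|^2. \tag{3}$$

**LEMMA 1.** *For $k\ge4$, one has $e_k\le ck^{-2/d}$ and $e_{k-1}-e_k\le ck^{-1-2/d}$.*

PROOF. A regular grid gives the first bound. In an optimal $k$-tuple, each unit with a cell of positive mass is the centroid of that cell, so $h=0$. At least $k/2$ cells have mass at most $2/k$, and two of the corresponding units are within $ck^{-1/d}$ of each other. Apply (3) to them. □

PROOF OF THEOREMS 1 AND 2. Here $o(1)$ denotes quantities that tend to $0$ as $A\to\infty$, uniformly under $(\mathcal H_A)$, with $(d,\delta)$ fixed. We have $a\le e^{-A\beta/(8n)}Q^{-6}$ and $\beta/n\ge A\Lambda$. The two propositions give

$$\mathbb P(Y\in\mathcal B)\le e^{(A_0-A)\Lambda}+ce^{(2A_0-A/8)\beta/n}=o(1),$$

$$\mathbb P\big(|E(X)-E(Y)|>\delta\eta/4\big)=o(1).$$

When $\alpha=0$, we must also control $h(Y)$. The reflection does not increase the distance from a unit to a point of $C$. Keeping the cells of $x$, we get, for every $z\in\mathbb R^{nd}$,

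$$E(\Pi(x+z))\le E(x)+h(x)\cdot z+\tfrac12\sum_i\mu(C_i(x))\|z_i\|^2.$$

Hence $\mathbb E_xE(X^1)\le E(x)-\varepsilon\|h(x)\|^2+\varepsilon^2d/2+\varepsilon d\eta/\beta$. Since $0\le E\le d/2$, summing over time yields $\mathbb E\|h(X)\|^2\le d\eta/\beta+d\varepsilon$. By Proposition 2 and Markov's inequality,

$$\mathbb P\big(\|h(Y)\|^2>\eta/n\big)\le 2dn/\beta+cQ^3a=o(1).$$

In both cases, therefore,

$$\mathbb P\big(V(X)\le(1+3\delta/4)(e_m+\eta)\big)=1-o(1). \tag{4}$$

If $\alpha=1$, the definition of $X$ and (4) give

$$\Big(\int V\,d\bar\nu_t\Big)^{-1}=\mathbb E\,\frac1{V(X)}\ge\frac{1-o(1)}{(1+3\delta/4)(e_m+\eta)}.$$

So $\int V d\bar\nu_t\le(1+\delta)(e_m+\eta)$ for large $A$, which is Theorem 1. If $\alpha=0$, then $X$ has distribution $\bar\nu_t$. Finally, Lemma 1 gives $e_m\le cn^{-2/d}$ and $e_m\le e_n+c\delta n^{-2/d}$ for large $n$. Theorem 2 follows from Theorem 1 and (4), applied with a smaller $\delta$. □

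## 2. Densities with small Fisher information.

This section proves Proposition 1. We show that a bad tuple can be improved, in many ways, by relocating a bounded number of units one after the other, each relocation crossing a barrier of order $1/n$ for $U$.

### 2.1. *Cutting a quantizer into bounded parts.*

The next two lemmas are versions of results in [3] and [2]. We prove them in the form that we need.

**LEMMA 2.** *Let $P\subset\mathbb R^d$ be finite, with $|P|\ge k\ge2$. There exist a closed ball $B$ with $k\le|P\cap B|\le ck$ and a nonempty set $Z$ with $|Z|\le ck^{1-1/d}$ such that every closed ball meeting both $P$ and $\partial B$ meets $Z$.*

PROOF. By a similarity, assume that the unit ball is a smallest closed ball containing at least $k$ points of $P$. Balls of radius $1/2$ then contain fewer than $k$ points, so $\bar B(0,5)$ contains at most $ck$.

Let $\rho:=\operatorname{dist}(\cdot,P)$, which is at most $3$ on $\bar B(0,2)$. Splitting according to whether $\rho\le k^{-1/d}$ gives $\int_{B(0,2)}\rho^{1-d}\le ck^{1-1/d}$. We can thus choose $B$ centered at $0$, with radius in $[1,2]$, such that $\partial B$ avoids $P$ and $\int_{\partial B}\rho^{1-d}\le ck^{1-1/d}$.

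Take a maximal family of points $y\in\partial B$ whose balls $\bar B(y,\rho(y)/4)$ are disjoint. Each of these balls contributes at least $1/c$ to the last integral, so the family has at most $ck^{1-1/d}$ points. Let $Z$ be the union, over the family, of $\rho(y)/4$-nets of the balls $\bar B(y,2\rho(y))$, each net having at most $c$ points.

Let a closed ball $D$ meet $P$ and contain $z\in\partial B$. By maximality, some $y$ of the family satisfies $\|z-y\|\le(\rho(z)+\rho(y))/4$. It follows that $3/5\le\rho(z)/\rho(y)\le5/3$. The diameter of $D$ is at least $\rho(z)$, so $D$ contains a ball of radius $\rho(z)/2$ which contains $z$. This ball has radius larger than $\rho(y)/4$ and its center lies in $\bar B(y,2\rho(y))$. Hence it meets $Z$. □

**LEMMA 3.** *There exists $K=K(d,\delta)$ with the following property. For every nonempty finite set $O\subset C$, there are a Borel partition $R_1,\dots,R_M$ of $C$, possibly with empty parts, and nonempty sets $O_1,\dots,O_M\subset C$ such that*

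$$|O_j|\le K,\qquad O\subset\bigcup_jO_j,\qquad \sum_j|O_j|\le(1+\delta/4)|O|,$$

$$\forall\,\omega\in C,\ \forall\,z\in R_j,\qquad \operatorname{dist}(\omega,O_j)\le\max\big(\|\omega-z\|,\operatorname{dist}(\omega,O)\big). \tag{5}$$

PROOF. Choose $k$ so large that $|Z|\le\delta k/16$ in Lemma 2, and set $P_1:=O$. As long as $|P_j|\ge k$, apply Lemma 2 to $P_j$, obtain $(B_j,Z_j)$, and set

$$O_j:=(P_j\cap B_j)\cup Z_j,\qquad P_{j+1}:=(P_j\setminus B_j)\cup Z_j.$$

At the first index $M$ with $|P_M|<k$, set $O_M:=P_M$ and $B_M:=\mathbb R^d$. Let $R_j:=(C\cap B_j)\setminus\bigcup_{l<j}B_l$.

Each step lowers $|P_j|$ by at least $k/2$, so $\sum|Z_j|\le\delta|O|/8$. Also $\sum|O_j|\le|O|+2\sum|Z_j|$. The first three assertions follow.

Let $D$ be the closed ball centered at $\omega$ whose radius is the right-hand side of (5). It contains $z$ and meets $P_1$. Suppose that it meets $P_l$, with $l<j$. Since $z\notin B_l$, either $D$ meets $P_l\setminus B_l$, or it meets $\partial B_l$ and hence $Z_l$. So $D$ meets $P_{l+1}$ and, by induction, $P_j$. Since $z\in B_j$, either $D$ meets $P_j\cap B_j$, or it meets $\partial B_j$ and hence $Z_j$. This proves (5).

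Finally, projecting the sets $O_j$ on $C$ preserves all these properties. □

From now on, $n\ge c_\delta$. Let $O$ be the union of an optimal $m$-tuple and of a grid with at most $\delta n/4$ points and mesh at most $c_\delta n^{-1/d}$. Apply Lemma 3 to $O$. Taking $\omega=z$ in (5) shows that $R_j$ lies within $c_\delta n^{-1/d}$ of $O_j$. Thus

$$E(O)\le e_m,\qquad |O|\le\Big(1-\frac{3\delta}4\Big)n,\qquad \sum_j|O_j|\le\Big(1-\frac\delta2\Big)n,\qquad \operatorname{vol}(R_j)\le\frac{c_\delta}n. \tag{6}$$

We also partition $C$ into congruent cubes, called *boxes*, of diameter at most $r:=\delta\sqrt\eta/48$ and volume $v\ge r^d/c$. Then

$$1/(nv)\le e^{c_\delta\Lambda}. \tag{7}$$

Neither the regions $R_j$ nor the boxes depend on the tuple to be improved. This will matter in the entropy estimate.

### 2.2. *Improving a bad tuple across low barriers.*

**PROPOSITION 3.** *To every $x\in\mathcal B$ with pairwise distinct components, one can associate a random number $\Delta$ and a random sequence $x=x^0,x^1,\dots,x^S$, with $S\le c_\delta$. The tuple $x^k$ is obtained from $x^{k-1}$ by moving one unit $i_k$ to a point whose conditional density, given $(S,i_k,x^{k-1})$, is at most $1/v$. Writing $\mathbf E_x$ for the expectation, we have the following:*

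(a) (Gain.) *$\Delta\in\{0\}\cup[1/n,d/\eta]$, $\ \mathbf E_x\Delta\ge1/n$ and $U(x^S)\le U(x)-\Delta$.*

(b) (Barrier.) *$U(x^{k-1}\setminus i_k)\le U(x)+c_\delta/n$ for $1\le k\le S$.*

(c) (Entropy.) *For every $k\ge0$ and every Borel function $F\ge0$,*

$$\int_{\mathcal B}\mathbf E_x\big(F(x^k)\mathbf 1_{\{k\le S\}}\big)\,dx\le e^{c_\delta\Lambda}\int_{C^n}F(y)\,dy.$$

Fix such an $x$ and write $V=V(x)$. All ties below are broken according to fixed orders, so the constructions are Borel in $x$. For $\omega\in C$, let $o(\omega)$ be the nearest point of $O$, and set

$$u(\omega):=\min_i\|\omega-x_i\|,\qquad w(\omega):=\|\omega-o(\omega)\|.$$

The *backup* $i'$ of a unit $i$ is the nearest other unit. Two units with the same backup are seen from it at an angle of at least $\pi/3$. Hence a unit is the backup of at most $c$ others.

The first lemma uses the reassignment argument familiar from local search [13].

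**LEMMA 4** (Spare units). *At least $\delta n/2$ units, called spare, satisfy*

$$\int_{C_i(x)}\tfrac12\|\omega-x_{i'}\|^2\,\mu(d\omega)\le\frac{104\,V}{\delta n}.$$

PROOF. By (6), at least $3\delta n/4$ units win no point of $O$. Let $i$ be one of them and let $\omega\in C_i(x)$. The winner of $o(\omega)$ is another unit, and both units are within $u+w$ of $o(\omega)$. Hence $\|x_i-x_{i'}\|\le2(u+w)$ and

$$\|\omega-x_{i'}\|^2\le(3u+2w)^2\le13(u^2+w^2).$$

The integrals corresponding to these units add up to at most $13(E(x)+E(O))\le26V$. At most $\delta n/4$ of them can exceed $104V/(\delta n)$. □

Let $K_1:=[2K/\delta]+1$, and let $n_j(x)$ be the number of units lying in $R_j$. Split these units into at least one and at most $1+n_j(x)/K_1$ *pieces* of at most $K_1$ units each. A region with no unit has its own empty piece.

For a piece $\pi$, let $j(\pi)$ be its region and let $\tau(\pi):=|O_{j(\pi)}|$. If $J$ is the total number of pieces, (6) gives

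$$\sum_\pi\tau(\pi)\le n=\sum_\pi|\pi|,\qquad n/K_1\le J\le n. \tag{8}$$

To each stimulus we attach a loss and a gain,

$$f_+:=\tfrac12(\max(u,w)+r)^2-\tfrac12u^2,\qquad f_-:=\big(\tfrac12u^2-\tfrac12(w+r)^2\big)^+.$$

The loss is charged to the piece containing the winner of $\omega$. The gain is credited to the first piece of the first region $j$ such that $o(\omega)\in O_j$. Let $\chi(\pi)$ be the $\mu$-integral of the losses charged to $\pi$, minus that of the gains credited to $\pi$.

**LEMMA 5.** *One has $\sum_\pi\chi(\pi)\le-\delta V/4$ and $\sum_\pi\chi(\pi)^+\le\sum_\pi\chi(\pi)^-\le V$.*

PROOF. Distinguishing the cases $w\ge u$ and $w<u$, one checks that

$$f_+-f_-\le\tfrac12(w+r)^2-\tfrac12u^2+ru+\tfrac12r^2.$$

After integration, the Cauchy–Schwarz inequality gives

$$\sum_\pi\chi(\pi)\le E(O)-E(x)+r\big(\sqrt{2E(O)}+\sqrt{2E(x)}\big)+r^2.$$

Since $x\in\mathcal B$, we have $E(O)-E(x)\le-\delta V/3$. Since $r\le\delta\sqrt V/48$, the other terms add up to at most $\delta V/12$. Lastly, $\sum\chi^-\le\int f_-\,d\mu\le V$. □

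PROOF OF PROPOSITION 3. Steps 1 to 4 deal with the case $\alpha=1$. They also cover the tuples with $V\le A_1\eta$ when $\alpha=0$, where $A_1=A_1(d,\delta)$ is fixed in Step 5.

*Step* 1 (*Drawing pieces*). Let $L=L(d,\delta)$ be a large integer and $N:=[L^{2/3}]$. Draw pieces $\pi_1,\dots,\pi_L$ independently and uniformly. This is a randomized form of the balanced grouping of [6]. Let $G$ be the event that the pieces are distinct and that

$$\sum_{l\le L}\chi(\pi_l)^+\le\frac{32LV}{\delta J},\qquad\quad \sum_{k\le l}\tau(\pi_k)\le N+\sum_{k<l}|\pi_k|\quad\text{for all }l\le L. \tag{9}$$

Condition on one of the draws being a given piece $\pi$ with $\chi(\pi)<0$. Then $G$ can fail in three ways.

- Two pieces coincide with probability at most $L^2K_1/n$.
- The first inequality in (9) fails with probability at most $\delta/32$, by Lemma 5 and Markov's inequality.
- For the other draws, the variables $\tau(\pi_k)-|\pi_k|$ are independent and bounded by $K_1$, with nonpositive mean by (8). By Kolmogorov's inequality, the second condition in (9) fails with probability at most $LK_1^2/(N-2K_1)^2$.

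Choose $L$ so large that $N>2K_1$, the last probability is at most $\delta/64$, $L\ge16/\delta$ and $104N/\delta\le\delta L/16$. For $n\ge c_\delta$, the conditional probability of $G$ is then at least $1-\delta/16$. By Lemma 5 and (8),

$$\mathbf E_x\Big(-\mathbf 1_G\sum_l\chi(\pi_l)\Big)\ge\frac LJ\Big(\big(1-\tfrac\delta{16}\big)\sum_\pi\chi(\pi)^--\sum_\pi\chi(\pi)^+\Big)\ge\frac{3\delta LV}{16n}.$$

Set

$$\Delta':=-\frac1V\sum_l\chi(\pi_l)-\frac{\delta L}{16n},\qquad \Delta:=\Delta'\,\mathbf 1_{G\cap\{\Delta'\ge1/n\}}.$$

Then $\mathbf E_x\Delta\ge\delta L/(8n)-1/n\ge1/n$. If $\Delta=0$, we set $S=0$. Assume now that $\Delta>0$.

*Step* 2 (*Moving the units*). Select $N$ spare units successively. Each is chosen uniformly among the spare units $i$ satisfying two conditions:

- neither $i$ nor $i'$ belongs to a drawn piece or has already been selected;
- $i$ is not the backup of a unit already selected.

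These conditions exclude at most $c_\delta$ units, so there are always at least $\delta n/4$ choices. For $1\le l\le L+1$, the *reserve* $\mathcal R_l$ consists of the $N$ selected units and of the units of $\pi_1,\dots,\pi_{l-1}$.

At stage $l=1,\dots,L$, we go through the boxes that meet $O_{j(\pi_l)}$ and give each of them a *keeper*, unless it already has one. If the box currently contains a unit, one such unit becomes its keeper. Otherwise, take the lowest unit of $\mathcal R_l$ that is not a keeper, move it to an independent uniform point of the box, and make it the keeper. Such a unit exists: by (9), the current number of keepers is less than $|\mathcal R_l|$.

Keepers never move again, and there are $S\le LK$ moves in all. The moved units and their target boxes are determined by $x$, the drawn pieces and the selected spare units. They do not depend on the uniform points, so the assertion on conditional densities holds.

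*Step* 3 (*Proof of* (a) *and* (b)). Let $l\le L+1$. Let $P$ be a finite set that contains $x_i$ for every $i\notin\mathcal R_l$, and a point in each box treated before stage $l$. We claim that

$$E(P)\le E(x)+\frac{\delta LV}{16n}+\sum_{k<l}\chi(\pi_k). \tag{10}$$

Let $\omega\in C_i(x)$. Then $\frac12\operatorname{dist}(\omega,P)^2\le\frac12u^2+\theta(\omega)$, where $\theta\ge0$ is as follows.

- If $i\notin\mathcal R_l$, take $\theta=0$.
- If $i$ is a selected spare unit, take $\theta=\frac12\|\omega-x_{i'}\|^2$. This is valid because $i'\notin\mathcal R_l$.
- If $i\in\pi_k$ with $k<l$, take $\theta=f_+$. This is valid by (5), because every point of $O_{j(\pi_k)}$ is within $r$ of $P$.

If the gain of $\omega$ is credited to one of $\pi_1,\dots,\pi_{l-1}$, then also $\operatorname{dist}(\omega,P)\le w+r$. In that case the bound improves to $\frac12u^2+\theta-f_-$. Integrating, and using Lemma 4 and the choice of $L$, we obtain (10).

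For a move made at stage $l$, (10) applies to the components of $x^{k-1}\setminus i_k$. By (8) and (9),

$$V(x^{k-1}\setminus i_k)\le(1+c_\delta/n)V.$$

With $l=L+1$, (10) gives $V(x^S)\le(1-\Delta)V$, and in particular $\Delta<1$. These inequalities imply (a) and (b) when $U=\log V$. They also do when $U=E/\eta$ and $\eta\le V\le A_1\eta$.

*Step* 4 (*Proof of* (c)). The case $k=0$ is trivial, so let $1\le k\le LK$. A *scenario* specifies:

- the regions $j_1,\dots,j_L$ of the drawn pieces;
- the distinct target boxes $b_1,\dots,b_k$ of the first $k$ moves;
- the origin of each of these moves, that is, the rank of the drawn piece containing the moved unit, or its rank among the selected spare units;
- the moved units $i_1,\dots,i_k$.

Given $j_1,\dots,j_L$, there are at most $c_\delta$ possibilities for the boxes and the origins. If $k_0$ of the moved units are selected spare units, the probability of the scenario is at most

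$$\Big(\frac4{\delta n}\Big)^{k_0}\prod_{l=1}^L\frac{K_1(1+n_{j_l}(x))}n.$$

This probability vanishes unless each of the other $k-k_0$ moved units starts in its prescribed region. It also vanishes if an unmoved unit lies in $b_1\cup\dots\cup b_k$, since only empty boxes are filled.

Given the scenario, $y:=x^k$ agrees with $x$ on the unmoved units, and $(y_{i_1},\dots,y_{i_k})$ has density $v^{-k}$ on $b_1\times\dots\times b_k$. Moreover, $n_j(x)\le n_j(y)+LK$. Integrate out $x_{i_1},\dots,x_{i_k}$, using the volume bound in (6). The scenario then contributes to the left-hand side of (c) at most

$$\Big(\frac{c_\delta}{nv}\Big)^k\int_{C^n}F(y)\prod_{l=1}^L\frac{K_1(1+LK+n_{j_l}(y))}n\;\mathbf 1_{\{i_s\text{ is the only unit of }y\text{ in }b_s,\ 1\le s\le k\}}\,dy.$$

For given $y$ and given boxes, the indicator is nonzero for at most one choice of $(i_1,\dots,i_k)$. Since $M\le n$ and $\sum_jn_j(y)=n$, the sum of the product over $j_1,\dots,j_L$ is at most $c_\delta$. Summing over all scenarios and using (7) proves (c).

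*Step* 5 (*The case $\alpha=0$ and $V>A_1\eta$*). Here $\eta=n^{-2/d}$ and $\|h(x)\|^2\le\eta/n$. The open balls $B(x_i,\|x_i-x_{i'}\|/2)$ are disjoint, so $\sum_i\|x_i-x_{i'}\|^d\le c$. Each of the three inequalities

$$\|x_i-x_{i'}\|\le c\sqrt\eta,\qquad \mu(C_i(x))\le4/n,\qquad \|h_i(x)\|\le2\sqrt\eta/n$$

therefore fails for at most $n/4$ units. By (3), at least $n/4$ units satisfy $E(x\setminus i)\le E(x)+c_1\eta/n$, with $c_1=c_1(d)$.

Draw one such unit uniformly. Independently, draw a box $b$ uniformly among the at most $n$ boxes that meet $O$. Set

$$\Delta':=\frac1\eta\int_{\{o(\omega)\in b\}}f_-\,d\mu-\frac{c_1}n,\qquad \Delta:=\Delta'\mathbf 1_{\{\Delta'\ge1/n\}}.$$

By Lemma 5, $\int f_-\,d\mu\ge\delta V/4$. Taking $A_1:=4(c_1+2)/\delta$ gives $\mathbf E_x\Delta\ge1/n$.

If $\Delta>0$, move the unit to a uniform point of $b$; otherwise do nothing. Properties (a) and (b) follow as in Step 3. When $\Delta>0$ the box is empty, since otherwise $u\le w+r$, and so $f_-=0$, on $\{o(\omega)\in b\}$. The moved unit is thus the only unit of $x^1$ in $b$. The computation of Step 4 gives (c) for $k=1$ with the constant $4/(nv)$. □

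### 2.3. *Proof of Proposition 1.*

Let $g:=\sqrt p\,e^{\beta U/2}$, so that $\mathcal I(p)=4\int\|\nabla g\|^2e^{-\beta U}dx$. Write $y^{i\to z}$ for the tuple $y$ with $y_i$ replaced by $z$, and set

$$F(y):=\frac1v\sum_{i=1}^ne^{-\beta U(y\setminus i)}\int_C\big(g(y^{i\to z})-g(y)\big)^2dz.$$

The weight $e^{-\beta U(y\setminus i)}$ does not depend on $y_i$ and is at most $e^{-\beta U(y)}$. The Poincaré inequality on $C$, applied in the variable $y_i$, gives

$$\int F\,dy\le\frac1v\sum_i\int\|\nabla_ig\|^2e^{-\beta U(y\setminus i)}\,dy\le\frac{\mathcal I(p)}{4v}. \tag{11}$$

Let $x\in\mathcal B$ have distinct components. We start from

$$g(x)^2\le2g(x^S)^2+2S\sum_{k\le S}\big(g(x^k)-g(x^{k-1})\big)^2.$$

Multiplying by $e^{-\beta U(x)}$ and using Proposition 3(a) and (b), we get

$$p(x)\le2e^{-\beta\Delta}p(x^S)+c_\delta e^{c_\delta\beta/n}\sum_{k\le S}e^{-\beta U(x^{k-1}\setminus i_k)}\big(g(x^k)-g(x^{k-1})\big)^2.$$

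Now multiply by $\Delta$ and take expectations. Since $\beta\ge n$, we have $\Delta e^{-\beta\Delta}\le e^{-\beta/n}/n$. In the last term, use $\Delta\le d/\eta$ and then the bound $1/v$ on the conditional density of the new position. This yields

$$\frac{p(x)}n\le\frac2n\,e^{-\beta/n}\,\mathbf E_x\,p(x^S)+\frac{c_\delta}\eta\,e^{c_\delta\beta/n}\,\mathbf E_x\sum_{k\le S}F(x^{k-1}).$$

Integrate over $\mathcal B$, and apply Proposition 3(c) to $p$ and to $F$ for each of the boundedly many values of $k$. By (7) and (11),

$$\int_{\mathcal B}p\,dx\le e^{c_\delta\Lambda}\Big(e^{-\beta/n}+\frac{n^2}\eta\,e^{c_\delta\beta/n}\,\mathcal I(p)\Big).$$

Since $n^2/\eta\le Q^2$, the proof is complete. □

## 3. About the occupation measure.

This section proves Proposition 2. We regularize the occupation measure rather than the potential. A crude bound on the regularized density shows that it puts little mass near the discontinuities of $H$, and this in turn gives the required bound.

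Let $X$ be as in Proposition 2, let $\xi$ be an independent standard Gaussian vector, and set

$$s:=a^{7/6},\qquad Z:=X+s\xi,\qquad Y:=\Pi(Z),\qquad b:=h/W,\qquad \tilde b:=\Pi'(Z)\,b(X).$$

The Jacobian $\Pi'(Z)$ is a.s. a diagonal matrix with entries $\pm1$. Note that $\|b\|\le c/\eta$, $|U|\le c/\eta$ and $n\le Q$.

The density $p$ of $Y$ is a mixture of Neumann heat kernels of the cube. It is smooth, with zero normal derivative on the faces. Each one-dimensional kernel lies between $(2\pi)^{-1/2}e^{-1/(2s^2)}$ and $c/s$, so

$$\|\log p\|_\infty+\|\beta U\|_\infty\le cQs^{-2}. \tag{12}$$

**LEMMA 6.** *For every Lipschitz function $\psi$ on $C^n$,*

$$\big|\mathbb E\big(\nabla\psi(Y)\cdot(\nabla\log p(Y)+\beta\tilde b)\big)\big|\le cQ\,\varepsilon s^{-4}\|\psi\|_\infty.$$

PROOF. Assume that $\|\psi\|_\infty=1$, and let $\varphi(x):=\mathbb E\,\psi(\Pi(x+s\xi))$ for $x\in\mathbb R^{nd}$. Then $\varphi\circ\Pi=\varphi$. For $k\le4$, the $k$th derivative of $\varphi$ has operator norm at most $cs^{-k}$, whatever $n$. In this proof, $\Delta$ denotes the Laplacian and $P^\varepsilon$ the transition of the chain.

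In (2), the drift has norm at most $\varepsilon\sqrt d$, and each noise coordinate has conditional variance at most $c\varepsilon/n$. Apply Taylor's formula to order four in the noise, whose odd terms have mean zero, and then in the drift. We get

$$\Big|P^\varepsilon\varphi-\varphi-\frac{\varepsilon W}\beta\big(\Delta\varphi-\beta b\cdot\nabla\varphi\big)\Big|\le c\varepsilon^2s^{-4}.$$

By telescoping, $|\int(P^\varepsilon\varphi-\varphi)\,d\bar\nu_t|\le2/t\le2\varepsilon^2$. Since $\int Wd\bar\nu_t\ge\eta$, it follows that

$$\big|\mathbb E\big(\Delta\varphi(X)-\beta b(X)\cdot\nabla\varphi(X)\big)\big|\le cQ\,\varepsilon s^{-4}.$$

Finally, $\mathbb E\,\Delta\varphi(X)=\int\psi\,\Delta p=-\int\nabla\psi\cdot\nabla p$, and $\mathbb E\,b(X)\cdot\nabla\varphi(X)=\mathbb E\,\tilde b\cdot\nabla\psi(Y)$. □

**LEMMA 7.** *Let $T\subset\mathbb R^d$ be a spherical shell or a coordinate slab of thickness at most $4a$. Every nonnegative $\mathscr C^1$ function $\phi$ on $C$ satisfies*

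$$\int_{T\cap C}\phi\le ca\int_C(\phi+\|\nabla\phi\|).$$

PROOF. On a unit segment parallel to the $k$th axis, $\sup\phi\le\int(\phi+|\partial_k\phi|)$. This settles the case of a slab.

Split a shell centered at $\omega$ into $d$ parts, according to which coordinate of $z-\omega$ is largest in absolute value. On the $k$th part, $|\partial_k\|z-\omega\||\ge d^{-1/2}$. Lines parallel to the $k$th axis therefore meet this part in length at most $8a\sqrt d$. Fubini's theorem concludes. □

PROOF OF PROPOSITION 2. We have $\|X_i-Y_i\|\le s\|\xi_i\|$ and $|E(X)-E(Y)|\le\sqrt d\max_i\|X_i-Y_i\|$. This proves the third estimate.

Let $\mathcal I_0:=\mathbb E\|\nabla\log p(Y)\|^2$, and apply Lemma 6 to $\psi=\log p$. By (12), the error term is at most $cQ^2\varepsilon s^{-6}=cQ^2a$. Hence $\mathcal I_0\le cQ\sqrt{\mathcal I_0}+cQ^2a$, so that $\mathcal I_0\le cQ^2$ and

$$\sum_i\int(p+\|\nabla_ip\|)\,dx\le n+\sqrt{n\mathcal I_0}\le cQ^2. \tag{13}$$

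Consider the following events:

- $\Omega_1$: $s\|\xi_i\|>a$ for some $i$;
- $\Omega_2$: some coordinate of $Y$ is within $a$ of $0$ or $1$;
- $\Omega_3(\omega)$: the two smallest of the distances $\|Y_i-\omega\|$ differ by at most $2a$.

The sixth moment of $\xi_i$ gives $\mathbb P(\Omega_1)\le cn(s/a)^6=cna$. On $\Omega_2$ or $\Omega_3(\omega)$, some $Y_i$ lies in one of $2d$ slabs, or in a shell determined by $\omega$ and the other components. By Lemma 7 and (13), both events have probability at most $cQ^2a$, uniformly in $\omega$.

Outside $\Omega_1\cup\Omega_3(\omega)$, the stimulus $\omega$ has the same winner in $X$ and in $Y$, so $\|H(\omega,X)-H(\omega,Y)\|\le a$. Jensen's inequality gives the second estimate:

$$\mathbb E\|h(X)-h(Y)\|^2\le\int\mathbb E\|H(\omega,X)-H(\omega,Y)\|^2\,\mu(d\omega)\le cQ^2a.$$

Outside $\Omega_1\cup\Omega_2$, no reflection occurs. There $\tilde b=b(X)$ and

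$$\|\tilde b-b(Y)\|\le\|h(X)-h(Y)\|/\eta+ca/\eta^2.$$

On $\Omega_1\cup\Omega_2$, we use $\|b\|\le c/\eta$. Altogether, $\beta^2\,\mathbb E\|\tilde b-b(Y)\|^2\le cQ^4a$.

Now apply Lemma 6 to $\psi=\log p+\beta U$, whose gradient is $\nabla\log p+\beta b$ a.e. By the Cauchy–Schwarz inequality,

$$\mathcal I(p)\le cQ^2a+\sqrt{\mathcal I(p)}\,\sqrt{cQ^4a}.$$

Hence $\mathcal I(p)\le cQ^4a$. □

## 4. Exponentially slow convergence to equilibrium.

The next result shows that Theorem 1 cannot be explained by rapid mixing, and that $e_{[(1-\delta)n]}$ cannot be replaced there by $e_n$.

**THEOREM 3.** *Let $\alpha=1$ and $\kappa\in(0,1)$. There exists $A=A(d,\kappa)$ with the following property. For every $n\ge2$, there are a distribution $\mu$ with $e_n\ge n^{-3}/A$ and a starting value $x^*$ such that, if $\eta\le n^{-3}$, $\beta\ge An$ and $\varepsilon\le1/\beta$, then for every $t$:*

(a) $\mathbb P_{x^*}\big(\min_{k\le t}E(X^k)<e_n/(2\kappa)\big)\le(1+t)e^{-\beta/A}$;

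(b) $\sup_B|\mathbb P_{x^*}(X^t\in B)-\nu^\varepsilon(B)|\ge1-1/n!-(1+t)e^{-\beta/A}$.

For instance, with $\eta=n^{-4}$ and $n$ large, this applies to the parameters of Corollary 2.

PROOF. In this proof, $c$ may also depend on $\kappa$. Let $D:=1/(2n)$, $q:=1/(n+\kappa)$ and $a_k:=(kD,0,\dots,0)$ for $0\le k\le n$. Let $\mu$ give mass $q$ to each of $a_0,\dots,a_{n-1}$ and mass $\kappa q$ to $a_n$. Two atoms must share a unit, and one may leave out $a_n$, so

$$\kappa qD^2/8\le e_n\le\kappa qD^2/2.$$

Set $x_1^*:=(a_0+a_1)/2$ and $x_i^*:=a_i$ for $i\ge2$. With $q_i:=\mu(C_i(x^*))\in[\kappa q,2q]$, define

$$\Phi(x):=\frac{64}{\kappa qD^2}\sum_iq_i\|x_i-x_i^*\|^2.$$

If $\Phi(x)<1$, every unit is within $D/8$ of its initial position, and the atoms have the same winners as in $x^*$. Then $h_i(x)=q_i(x_i-x_i^*)$ and

$$\frac{e_n}{2\kappa}\le\frac{qD^2}4\le E(x)\le qD^2,\qquad \|\nabla\Phi(x)\|\le\frac cD,\qquad \nabla\Phi(x)\cdot h(x)\ge2\kappa q\,\Phi(x).$$

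Start one step from such an $x$. Let $G$ be the increment of $\Phi$ before reflection; the reflection can only lower $\Phi$. Put $\sigma^2:=\varepsilon(\ell(\omega,x)+\eta)/(\beta D^2)$. The assumptions give

$$\sigma\le2/\beta,\qquad \mathbb E\sigma^2\le c\varepsilon q/\beta,\qquad \varepsilon\|H(\omega,x)\|\le\sqrt2\,\sigma D.$$

Since $\Phi$ is quadratic, it follows that

$$\mathbb EG\le\varepsilon q\big(-2\kappa\Phi(x)+cn/\beta\big),\qquad |G|\le c\sigma(1+|\zeta|)+c\sigma^2(1+\|\xi\|^2),$$

where $\zeta$ is a standard normal variable independent of $\omega$.

Let $\lambda:=\gamma\beta$, with $\gamma\in(0,1)$ small. As $\lambda\sigma\le2\gamma$ and $\sigma\le2/n$, we have $\mathbb E(G^2e^{\lambda|G|}\mid\omega)\le c\sigma^2$. Therefore

$$\mathbb E\,e^{\lambda G}\le1+\lambda\varepsilon q\big(-2\kappa\Phi(x)+cn/\beta+c\gamma\big).$$

Choose $\gamma$ and $A$ so that $c/A+c\gamma\le\kappa$. The right-hand side is then at most $1$ if $\Phi(x)\ge1/2$, and at most $2$ otherwise.

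Let $T$ be the exit time from $\{\Phi<1\}$. We obtain $\mathbb E_{x^*}e^{\lambda\Phi(X^{t\wedge T})}\le1+te^{\lambda/2}$, whence

$$\mathbb P_{x^*}(T\le t)\le(1+t)e^{-\lambda/2}.$$

This proves (a), after enlarging $A$.

The measure $\nu^\varepsilon$ has a density, and the transition commutes with permutations of the units at Lebesgue-almost every $x$. By uniqueness, $\nu^\varepsilon$ is symmetric, as in [4]. The $n!$ permuted copies of $\{\Phi<1\}$ are disjoint, so $\nu^\varepsilon(\Phi<1)\le1/n!$. This proves (b). □

**Conclusion.** The suggestion that closes [4] holds in a quantitative form. With a small thermal noise, competitive learning reaches asymptotically optimal quantizers in polynomial time, in every fixed dimension and from every starting value, although its invariant measure may remain out of reach for an exponential time.

Two questions are left open. The first is the true number of steps. The time needed for a unit to diffuse across the cube suggests $n^{1+2/d+o(1)}$ for regular densities, far below our bound. The second, closely related, is whether a small gain independent of $n$ already suffices for such densities.
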